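# A short proof of the convergence of occupational measures sets of a discrete-time stochastic control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first part of this paper concerns a discrete-time control system with compact state and control spaces, continuous dynamics and i.i.d. noise. Gamertsfelder proved that its sets of expected and of random occupational measures converge to the set of stationary measures under, respectively, weak and strong $h$-approximation conditions. We give a short proof of both results, using the Bellman recursion and two second-moment estimates. The proof needs only the weak conditions, and it shows that they are equivalent to the strong ones. The second part treats the associated hybrid system, with a right-hand side that is Lipschitz in the slow variable. There the same method gives the approximation by a differential inclusion, again under the weak conditions.

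## 1 Introduction

The first part of this paper gives a new proof of the main result of Gamertsfelder [7]. That result concerns a stochastic control system on compact spaces in which the time averages obtainable from one initial state can be nearly reproduced from any other. If this is possible for the expected averages (the *weak $h$-approximation conditions*), then the set of expected occupational measures converges to the set $W$ of stationary measures. If it is possible for the random averages in $L^1$ (the *strong* conditions), then the set of random occupational measures converges to $W$ as well. We obtain both conclusions from the weak conditions. We also prove that the weak conditions imply the strong ones, which to our knowledge has not been observed before.

The second part recovers the averaging theorems of [7] for a hybrid system whose fast parameters follow the discrete-time system. The regularity assumptions are stated in Section 5. Wherever [7] assumes the strong conditions, the weak ones suffice.

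Limit occupational measures sets were studied by Gaitsgory and Leizarowitz [6] for deterministic systems and by Borkar and Gaitsgory [5] for controlled diffusions. Mannor and Tsitsiklis [10] obtained related results for finite weakly communicating Markov decision processes. The proof in [7] follows the approach of [5]. It constructs a limit set from limits of support functions, convexifies by the Shapley–Folkman theorem, and uses the strong conditions to compare a trajectory with a sum of independent blocks. The limit is then identified with $W$ by a separate result, [2, Theorem 3.2].

None of these steps is needed here, because we steer directly towards a given $\gamma\in W$. On each block of time, the control minimizes the expected scalar product of the running vector cost with the error accumulated so far. Integrating the Bellman inequality against $\gamma$ shows that this minimum is small enough at *some* state. The weak conditions say that it is almost the same at *every* state. Expanding the square of the error finishes the argument.

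The steering rule and the expansion of the square are Blackwell's [4]. They were carried over to Markov dynamics by Shimkin and Shwartz [12]; see also [9]. The closest scheme is that of Milman [11], who uses finite-horizon optimal strategies on windows of growing length. The version used for the hybrid system is the extremal shift of Krasovskii and Subbotin [8]. The dynamic programming facts are standard (compare [2]), and so is the martingale identity of Section 9, which also appears in [7]. Hybrid systems with finitely many fast states and controls were treated earlier by Altman and Gaitsgory [1]. Our contribution is to show that the weak conditions supply the inequality Blackwell's argument needs, both for a stationary target and for a second random trajectory. Beyond basic analysis and probability, the only result we quote is a Borel selection theorem.

Section 2 sets up the model and proves a dynamic programming lemma. Sections 3 and 4 state the convergence results for expected and for random occupational measures. Section 5 introduces the hybrid system, and Sections 6 and 7 prove the two directions of its approximation by a differential inclusion. Sections 8 and 9 prove the results of Sections 3 and 4; they can be read without Sections 5–7. Each theorem carries the number of its counterpart in [7].

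## 2 The control system and preliminaries

We study the system
$$
y(t+1)=f(y(t),u(t),\sigma(t)),\qquad y(0)=y_0\in Y,\qquad t=0,1,\ldots, \tag{2.1}
$$
under the standing assumptions of [7]:

- $Y\subset\mathbb R^m$ is compact, and $\hat U$ and $S$ are compact metric spaces;
- $f:Y\times\hat U\times S\to Y$ is continuous;
- $\sigma(0),\sigma(1),\ldots$ are independent copies of an $S$-valued random element $\sigma$.

A *control plan* $\pi$ consists of $u(0)\in\hat U$ and Borel rules $u(t)=\pi_t(\sigma(0),\ldots,\sigma(t-1))\in\hat U$. Put $G=Y\times\hat U$ and $x(t)=(y(t),u(t))$. Let $\mathcal F_t$ be generated by $\sigma(0),\ldots,\sigma(t-1)$. Then $x(t)$ is $\mathcal F_t$-measurable and $\sigma(t)$ is independent of $\mathcal F_t$.

The *random* and the *expected occupational measures* of a trajectory are
$$
\chi^{\pi,y_0,T}=\frac1T\sum_{t=0}^{T-1}\delta_{x(t)},\qquad \gamma^{\pi,y_0,T}=E[\chi^{\pi,y_0,T}].
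$$
As $\pi$ varies, they form the sets $B_T(y_0)$ and $\Gamma_T(y_0)$, respectively.

Write $\gamma(q)=\int_G q\,d\gamma$. Fix a sequence $q_1,q_2,\ldots$ of Lipschitz functions dense in the unit ball of $C(G)$. The metric
$$
\rho(\gamma,\gamma')=\sum_{i\ge1}2^{-i}|\gamma(q_i)-\gamma'(q_i)|
$$
induces the weak\* topology on the set $\mathcal P(G)$ of probability measures, and makes this set compact. With $h_j=(q_1,\ldots,q_j)$ and the Euclidean norm,
$$
\rho(\gamma,\gamma')\le\|\gamma(h_j)-\gamma'(h_j)\|+2^{1-j}. \tag{2.2}
$$
We denote the Euclidean distance by $d$, and the Hausdorff distances associated with $\rho$ and $d$ by $\rho_H$ and $d_H$.

For $\varphi\in C(Y)$ let $P\varphi(y,u)=E[\varphi(f(y,u,\sigma))]$, which is continuous on $G$. Functions on $Y$ are also regarded as functions on $G$. The set of *stationary measures* is
$$
W=\{\gamma\in\mathcal P(G):\ \gamma(P\varphi)=\gamma(\varphi)\ \text{ for all }\varphi\in C(Y)\}.
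$$
It is convex and compact.

**Definition 2.1.** A convex compact set $\Gamma\subset\mathcal P(G)$ is a *limit occupational measures set* (LOMS) if $\sup_{y_0}\rho_H(\Gamma_T(y_0),\Gamma)\to0$ as $T\to\infty$.

We use the following selection theorem [3, Propositions 7.32 and 7.33]. *If $X$ is a metric space, $A$ is a nonempty compact metric space and $F:X\times A\to\mathbb R$ is continuous, then $\min_{a\in A}F(x,a)$ is continuous in $x$, and it is attained at $a=a(x)$ for some Borel map $a(\cdot)$.*

For $q\in C(G)$ and $y\in Y$, set $J_0(q,y)=0$ and
$$
J_k(q,y)=\min_{u\in\hat U}\big\{q(y,u)+E[J_{k-1}(q,f(y,u,\sigma))]\big\},\qquad k\ge1. \tag{2.3}
$$
By induction, using bounded convergence and the selection theorem, $|J_k(q,y)|\le k\|q\|_\infty$, the function $J_k$ is continuous on $C(G)\times Y$, and (2.3) has a Borel minimizer $a_k(q,y)$.

**Lemma 2.2.** *Let $K\ge1$ and $r\ge0$ be integers.*

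*(i) Let $Q$ be a bounded $\mathcal F_r$-measurable random element of $C(G)$. Every trajectory satisfies*
$$
E\Big[\sum_{t=r}^{r+K-1}Q(x(t))\,\Big|\,\mathcal F_r\Big]\ge J_K(Q,y(r)),
$$
*with equality if $u(t)=a_{r+K-t}(Q,y(t))$ for $r\le t<r+K$. In particular,*
$$
J_K(q,y)=K\min_{\gamma\in\Gamma_K(y)}\gamma(q). \tag{2.4}
$$

*(ii) For all $\gamma\in W$ and $q\in C(G)$, one has $K\gamma(q)\ge\min_{y}J_K(q,y)$.*

**Proof.** (i) Let $k=r+K-t$. By (2.3) and the independence of $\sigma(t)$ from $\mathcal F_t$,
$$
J_k(Q,y(t))\le Q(x(t))+E[J_{k-1}(Q,y(t+1))\mid\mathcal F_t],
$$
with equality if $u(t)=a_k(Q,y(t))$. Condition on $\mathcal F_r$ and sum over $t$.

(ii) Put $\varphi_k=J_k(q,\cdot)$. By (2.3), $\varphi_k\le q+P\varphi_{k-1}$ on $G$. Integration against $\gamma$ gives $\gamma(\varphi_k)\le\gamma(q)+\gamma(\varphi_{k-1})$. Hence $\min\varphi_K\le\gamma(\varphi_K)\le K\gamma(q)$. $\Box$

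## 3 Convergence of the expected occupational measures

Let $h:G\to\mathbb R^j$ be continuous, and put $c_h=\max_G\|h\|$.

**Definition 3.1.** The *weak $h$-approximation conditions* hold if there is a function $\nu_h(T)\to0$ with the following property. For all $T\ge1$, all $y_0',y_0''\in Y$ and every plan $\pi'$, some plan $\pi''$ satisfies
$$
\|\gamma^{\pi',y_0',T}(h)-\gamma^{\pi'',y_0'',T}(h)\|\le\nu_h(T). \tag{3.1}
$$

In [7] the sums in this definition and in Definition 4.1 include the term $t=T$, and $\nu_h$ is monotone. Neither point matters: the extra term changes the bound by at most $2c_h/T$, and $\nu_h(T)$ can be replaced by $\sup_{T'\ge T}\nu_h(T')$. We allow $\pi''$ to depend on $T$. Theorem 4.2 shows that requiring one $\pi''$ for all $T$ gives an equivalent condition.

Define
$$
V_h(T,y_0)=\{\gamma(h):\gamma\in\Gamma_T(y_0)\},\qquad V_h=\{\gamma(h):\gamma\in W\}.
$$
The set $V_h$ is convex and compact because $W$ is.

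**Theorem 3.2.** *If the weak $h$-approximation conditions hold, then*
$$
\lim_{T\to\infty}\ \sup_{y_0\in Y}d_H(V_h(T,y_0),V_h)=0. \tag{3.2}
$$
*Conversely, if (3.2) holds with some set in place of $V_h$, then the weak $h$-approximation conditions hold.*

**Proof.** See Section 8. $\Box$

**Theorem 3.3.** *If the weak $h_j$-approximation conditions hold for every $j$, then $W$ is a LOMS:*
$$
\lim_{T\to\infty}\ \sup_{y_0\in Y}\rho_H(\Gamma_T(y_0),W)=0. \tag{3.3}
$$
*It has the representation*
$$
W=\{\gamma\in\mathcal P(G):\ \gamma(h_j)\in V_{h_j}\ \text{ for all }j\}. \tag{3.4}
$$
*Conversely, if a LOMS $\Gamma$ exists, then the weak $h$-approximation conditions hold for every continuous $h$, and $\Gamma=W$.*

**Proof.** See Section 8. $\Box$

## 4 Convergence of the random occupational measures

**Definition 4.1.** The *strong $h$-approximation conditions* are obtained from Definition 3.1 by replacing (3.1) with
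$$
E\|\chi^{\pi',y_0',T}(h)-\chi^{\pi'',y_0'',T}(h)\|\le\nu_h(T).
$$

The strong conditions imply the weak ones by Jensen's inequality. The next theorem is the central step of the paper, and it contains the converse.

**Theorem 4.2.** *Assume the weak $h$-approximation conditions. There is a function $\bar\nu_h(T)\to0$, depending only on $c_h$ and $\nu_h$, with the following property. Let the sequence $\xi(t)$ be either*

*(a) constant and equal to $\gamma(h)$, where $\gamma\in W$; or*

*(b) equal to $h(x'(t))$, where $x'=(y',u')$ is the trajectory of any plan from any initial state.*

*Then for every $y_0\in Y$ there is a plan whose trajectory from $y_0$ satisfies*
$$
E\Big\|\frac1T\sum_{t=0}^{T-1}\big(h(x(t))-\xi(t)\big)\Big\|\le\bar\nu_h(T)\qquad\text{for all }T\ge1. \tag{4.1}
$$
*In particular, the weak and the strong $h$-approximation conditions are equivalent.*

**Proof.** See Section 8. $\Box$

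**Corollary 4.3.** *If the weak $h_j$-approximation conditions hold for every $j$, then*
$$
\lim_{T\to\infty}\ \sup_{y_0\in Y}\ \sup_{\gamma\in W}\ \inf_{\chi\in B_T(y_0)}E[\rho(\gamma,\chi)]=0. \tag{4.2}
$$

**Proof.** By (2.2) and case (a) of Theorem 4.2, the infimum is at most $\bar\nu_{h_j}(T)+2^{1-j}$. Let $T\to\infty$ and then $j\to\infty$. $\Box$

The opposite estimate needs no approximation conditions.

**Theorem 4.4.** *The set $W$ is nonempty. If $\eta:\mathcal P(G)\to[0,\infty)$ is continuous and vanishes on $W$, then*
$$
E[\eta(\chi^{\pi,y_0,T})]\to0\quad\text{and}\quad\eta(\gamma^{\pi,y_0,T})\to0\qquad(T\to\infty),
$$
*uniformly in $\pi$ and $y_0$. This applies to $\eta(\gamma)=d(\gamma(h),V_h)$ and to $\eta(\gamma)=\rho(\gamma,W)$. In particular,*
$$
\lim_{T\to\infty}\ \sup_{y_0\in Y}\ \sup_{\chi\in B_T(y_0)}E[\rho(\chi,W)]=0. \tag{4.3}
$$

**Proof.** See Section 9. $\Box$

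Together, (4.2) and (4.3) are the convergence of $B_T(y_0)$ to $W$ that is proved in [7] under the strong conditions.

## 5 The hybrid system and a comparison estimate

Let $g:\mathbb R^n\times G\to\mathbb R^n$ be continuous and let $\epsilon>0$. A trajectory $x(\cdot)$ of (2.1) drives the hybrid system
$$
\dot z_\epsilon(s)=g\big(z_\epsilon(s),x(\lfloor s/\epsilon\rfloor)\big),\qquad z_\epsilon(0)=z_0,\qquad s\in[0,1]. \tag{5.1}
$$
Its averaged counterpart is the differential inclusion
$$
\dot z(s)\in\{\gamma(g(z(s),\cdot)):\gamma\in W\},\qquad z(0)=z_0. \tag{5.2}
$$

Throughout Sections 5–7 we assume that the solutions of (5.1) and (5.2), on any interval $[0,s]\subset[0,1]$, stay in the interior of a compact set $Z$. We also assume that, on $Z\times G$, the function $g$ is $L$-Lipschitz in $z$ and $\|g\|\le M$. In [7] the set $Z$ is required to be sufficiently large, and these bounds are used along the solutions of both systems; we have made that requirement explicit.

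For a function $\Phi:Z\to\mathbb R$ with Lipschitz constant $L_\Phi$, put
$$
F^\epsilon=\inf_\pi E[\Phi(z_\epsilon(1))],\qquad F^0=\inf\{\Phi(z(1)):z\text{ solves (5.2)}\}.
$$

Let $K=\lceil\epsilon^{-1/2}\rceil$, $\Delta=K\epsilon$, $\tau_k=k\Delta$ and $N=\lfloor1/\Delta\rfloor$. Then $K\to\infty$ and $\Delta\to0$ as $\epsilon\to0$. Given a solution $z_\epsilon$ of (5.1) and a possibly random solution $z$ of (5.2), write
$$
D(s)=z_\epsilon(s)-z(s),\qquad Q_k=D(\tau_k)\cdot g(z(\tau_k),\cdot),\qquad 0\le k\le N.
$$
The function $D$ is $2M$-Lipschitz and $D(0)=0$. Thus $Q_k$ belongs to the compact set
$$
\mathcal Q=\{p\cdot g(z,\cdot):\|p\|\le2M,\ z\in Z\}\subset C(G).
$$
By compactness, $(q,\gamma)\mapsto\gamma(q)$ is uniformly continuous on $\mathcal Q\times\mathcal P(G)$.

**Lemma 5.1.** *Let $\alpha\ge0$. Suppose that for each $k<N$ there is a bounded random variable $m_k$ such that:*

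*(i) for almost every $s\in[\tau_k,\tau_{k+1}]$, one has $\dot z(s)=\gamma(g(z(s),\cdot))$ for some $\gamma\in W$ with $\gamma(Q_k)\ge m_k$;*

*(ii) the variable $R_k=\frac1K\sum_{t=kK}^{(k+1)K-1}Q_k(x(t))-m_k$ satisfies $E[R_k]\le\alpha$.*

*Then*
$$
\max_{s\in[0,1]}E\|D(s)\|\le\psi(\epsilon,\alpha):=e^{L}\big(2\alpha+(4+8L)M^2\Delta\big)^{1/2}+2M\Delta .
$$

**Proof.** Put $p=D(\tau_k)$. On $[\tau_k,\tau_{k+1}]$ we have $\|z_\epsilon(s)-z(\tau_k)\|\le\|p\|+M\Delta$ and $\|z(s)-z(\tau_k)\|\le M\Delta$. Since $\|p\|\le 2M$, it follows that for almost every such $s$,
$$
p\cdot\dot z_\epsilon(s)\le Q_k(x(\lfloor s/\epsilon\rfloor))+L\|p\|^2+2LM^2\Delta,\qquad p\cdot\dot z(s)\ge m_k-2LM^2\Delta .
$$
Integrate these inequalities, and expand the square using $\|D(\tau_{k+1})-p\|\le2M\Delta$. This gives
$$
\|D(\tau_{k+1})\|^2\le(1+2L\Delta)\|D(\tau_k)\|^2+2\Delta R_k+(4+8L)M^2\Delta^2 .
$$
Taking expectations and iterating, we get $E\|D(\tau_k)\|^2\le e^{2L}(2\alpha+(4+8L)M^2\Delta)$ for $k\le N$. Every $s\in[0,1]$ lies within $\Delta$ of one of these points $\tau_k$. $\Box$

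## 6 Approximating hybrid trajectories by solutions of the inclusion

As in the proof in [7], the approximating solution in the next theorem depends on the noise.

**Theorem 6.1.** *There is a function $\psi_1(\epsilon)$, tending to $0$ as $\epsilon\to0$, such that for every plan and every $y_0$ some random solution $z$ of (5.2) satisfies*
$$
\max_{s\in[0,1]}E\|z_\epsilon(s)-z(s)\|\le\psi_1(\epsilon).
$$

**Proof.** By the selection theorem, there is a Borel map $q\mapsto\gamma_q\in W$ such that $\gamma_q$ maximizes $\gamma(q)$ over $W$. Construct $z$ successively on the intervals $[\tau_k,\tau_{k+1}]\cap[0,1]$ by solving the Lipschitz equation $\dot z=\gamma_{Q_k}(g(z,\cdot))$. By induction, $Q_k$ is $\mathcal F_{kK}$-measurable. Condition (i) of Lemma 5.1 holds with $m_k=\max_{\gamma\in W}\gamma(Q_k)$.

Lemma 2.2(i), applied to $-Q_k$, gives condition (ii) with
$$
\alpha_1(K)=\sup_{q\in\mathcal Q,\ y\in Y}\Big(\max_{\gamma\in\Gamma_K(y)}\gamma(q)-\max_{\gamma\in W}\gamma(q)\Big)^+ .
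$$
Theorem 4.4 and the uniform continuity of $\gamma(q)$ show that $\alpha_1(K)\to0$. Take $\psi_1(\epsilon)=\psi(\epsilon,\alpha_1(K))$. $\Box$

## 7 Control plans that follow a given solution of the inclusion

**Theorem 7.1.** *Assume the weak $h_j$-approximation conditions for every $j$. There is a function $\psi_2(\epsilon)$, tending to $0$ as $\epsilon\to0$, such that for every deterministic solution $z$ of (5.2) and every $y_0$ some plan gives*
$$
\max_{s\in[0,1]}E\|z_\epsilon(s)-z(s)\|\le\psi_2(\epsilon).
$$

**Proof.** For $k<N$ and $kK\le t<(k+1)K$, use the control $u(t)=a_{(k+1)K-t}(Q_k,y(t))$. For $t\ge NK$, use any fixed control. This is a plan because, by induction, $Q_k$ is a Borel function of the noise before time $kK$. Condition (i) of Lemma 5.1 holds with $m_k=\min_{\gamma\in W}\gamma(Q_k)$.

The equality case of Lemma 2.2(i) gives condition (ii) with
$$
\alpha_2(K)=\sup_{q\in\mathcal Q,\ y\in Y}\Big|\min_{\gamma\in\Gamma_K(y)}\gamma(q)-\min_{\gamma\in W}\gamma(q)\Big| .
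$$
Theorem 3.3 and the uniform continuity of $\gamma(q)$ show that $\alpha_2(K)\to0$. Take $\psi_2(\epsilon)=\psi(\epsilon,\alpha_2(K))$. $\Box$

**Corollary 7.2.** *Under the assumptions of Theorem 7.1,*
$$
|F^\epsilon-F^0|\le L_\Phi\max\{\psi_1(\epsilon),\psi_2(\epsilon)\}.
$$
*If $z$ attains $F^0$, then the plan of Theorem 7.1 has cost at most $F^\epsilon+L_\Phi(\psi_1(\epsilon)+\psi_2(\epsilon))$.*

**Proof.** Every realization of the solution in Theorem 6.1 has $\Phi(z(1))\ge F^0$. Hence $F^\epsilon\ge F^0-L_\Phi\psi_1(\epsilon)$. For any deterministic solution $z$, the plan of Theorem 7.1 has cost at most $\Phi(z(1))+L_\Phi\psi_2(\epsilon)$. These two bounds give both assertions. $\Box$

## 8 Proofs of Theorems 4.2, 3.2 and 3.3

**Proof of Theorem 4.2.** Let $p\in\mathbb R^j$ and $k\ge1$. Apply (3.1) with $T=k$ to a plan $\pi'$ that attains the minimum in (2.4) for $q=p\cdot h$ and $y=y_0'$. It yields $J_k(p\cdot h,y_0'')\le J_k(p\cdot h,y_0')+k\nu_h(k)\|p\|$. Therefore
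$$
\max_yJ_k(p\cdot h,y)-\min_yJ_k(p\cdot h,y)\le k\nu_h(k)\|p\|. \tag{8.1}
$$

Put $t_k=k(k+1)/2$, so that the block $I_k=\{t_{k-1},\ldots,t_k-1\}$ has $k$ elements. Write
$$
H(T)=\sum_{t=0}^{T-1}\big(h(x(t))-\xi(t)\big),\qquad p_k=H(t_{k-1}).
$$
On the block $I_k$, use the control
$$
u(t)=a_{t_k-t}(p_k\cdot h,\ y(t)).
$$
By induction, $u(t)$ is a Borel function of $\sigma(0),\ldots,\sigma(t-1)$, so this is a plan.

Lemma 2.2 gives
$$
E\Big[\sum_{t\in I_k}p_k\cdot h(x(t))\,\Big|\,\mathcal F_{t_{k-1}}\Big]\le\max_yJ_k(p_k\cdot h,y),
$$
$$
E\Big[\sum_{t\in I_k}p_k\cdot\xi(t)\,\Big|\,\mathcal F_{t_{k-1}}\Big]\ge\min_yJ_k(p_k\cdot h,y).
$$
The first inequality comes from the equality case of part (i). The second is part (ii) in case (a), and part (i) applied to $x'$ in case (b). Subtracting and using (8.1), we obtain
$$
E\big[p_k\cdot(H(t_k)-p_k)\big]\le k\nu_h(k)\,E\|p_k\| .
$$
Also $\|H(t_k)-p_k\|\le2c_hk$. Expanding the square, we find that the numbers $b_k=(E\|H(t_k)\|^2)^{1/2}$ satisfy $b_0=0$ and
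$$
b_k^2\le b_{k-1}^2+2k\nu_h(k)\,b_{k-1}+4c_h^2k^2. \tag{8.2}
$$

Given $T\ge1$, choose $l$ with $t_l\le T<t_{l+1}$. Put $A_l=\sum_{k=1}^lk\nu_h(k)$ and $b=\max_{k\le l}b_k$. Summing (8.2) gives $b^2\le2A_lb+4c_h^2l^3$, and so $b\le2A_l+2c_hl^{3/2}$. Since $\|H(T)-H(t_l)\|\le2c_hl$ and $T\ge t_l\ge l^2/2$,
$$
\frac1TE\|H(T)\|\le\frac{2A_l}{t_l}+\frac{8c_h}{\sqrt l}=:\bar\nu_h(T).
$$
The ratio $A_l/t_l$ is the mean of $\nu_h(1),\ldots,\nu_h(l)$ with weights $1,\ldots,l$, so it tends to zero. This proves (4.1). Case (b) of (4.1) gives the strong conditions. $\Box$

**Proof of Theorem 3.2.** By case (a) of Theorem 4.2 and Jensen's inequality, every point of $V_h$ is within $\bar\nu_h(T)$ of $V_h(T,y_0)$. Theorem 4.4 with $\eta(\gamma)=d(\gamma(h),V_h)$ gives the other half of (3.2).

Conversely, suppose that $d_H(V_h(T,y_0),V)\le\nu(T)$ for all $y_0$, where $\nu(T)\to0$. Then $d_H(V_h(T,y_0'),V_h(T,y_0''))\le2\nu(T)$, so (3.1) holds with $\nu_h(T)=2\nu(T)+1/T$. $\Box$

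**Proof of Theorem 3.3.** Since $\rho(\gamma,E[\chi])\le E[\rho(\gamma,\chi)]$, Corollary 4.3 gives one half of (3.3). Theorem 4.4 with $\eta=\rho(\cdot,W)$ gives the other. If $\gamma(h_j)\in V_{h_j}$ for all $j$, then (2.2) gives $\rho(\gamma,W)\le2^{1-j}$ for all $j$, so $\gamma\in W$. This is the nontrivial inclusion in (3.4).

Conversely, let $\Gamma$ be a LOMS and let $h$ be continuous. The map $\gamma\mapsto\gamma(h)$ is uniformly continuous on $\mathcal P(G)$. Hence (3.2) holds with $\{\gamma(h):\gamma\in\Gamma\}$ in place of $V_h$, and Theorem 3.2 gives the weak $h$-approximation conditions. Now (3.3) applies and shows that $\rho_H(\Gamma,W)=0$. Both sets are closed, so $\Gamma=W$. $\Box$

## 9 Proof of Theorem 4.4

Let $\varphi_1,\varphi_2,\ldots$ be dense in the unit ball of $C(Y)$. The function
$$
\theta(\gamma)=\sum_{i\ge1}2^{-i}|\gamma(P\varphi_i-\varphi_i)|
$$
is continuous on $\mathcal P(G)$, and its zero set is $W$. For $\chi=\chi^{\pi,y_0,T}$ and $\|\varphi\|_\infty\le1$,
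$$
T\chi(P\varphi-\varphi)=\varphi(y(T))-\varphi(y_0)+\sum_{t=0}^{T-1}\big(P\varphi(x(t))-\varphi(y(t+1))\big).
$$
Since $P\varphi(x(t))=E[\varphi(y(t+1))\mid\mathcal F_t]$, the terms of the sum are orthogonal in $L^2$ and have second moments at most $1$. Consequently
$$
\theta(E[\chi])\le E[\theta(\chi)]\le\frac{2+\sqrt T}{T}\le\frac3{\sqrt T}. \tag{9.1}
$$
The minimum of $\theta$ on the compact set $\mathcal P(G)$ is therefore zero, so $W$ is nonempty.

Fix $\delta>0$. The set $\{\eta\ge\delta\}$ is compact and disjoint from $W$, so $\theta$ is bounded away from zero on it. As $\eta$ is bounded, there is a constant $C_\delta\ge0$ such that $\eta\le\delta+C_\delta\theta$ on $\mathcal P(G)$. By (9.1), both $E[\eta(\chi)]$ and $\eta(E[\chi])$ are at most $\delta+3C_\delta/\sqrt T$, for all $\pi$ and $y_0$. Let $T\to\infty$ and then $\delta\to0$. $\Box$
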